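# Lower Bounds for the Resubstitution Estimate and the Probability of Error with Continuous Families of Discrimination Rules

Claude

*Autonomous unpublished manuscript*

Lower bounds are given for two-state rules that compare two discriminant functions from a family depending continuously on $D\ge2$ real parameters. They hold for every distribution of the observation under which distinct parameter values tie with probability zero. The largest deviation of the resubstitution estimate from the probability of error has expectation at least $c\min(1,\sqrt{D/n})$. If the states are reversed with probability $1/4$, no rule can guarantee an expected excess error below $c\min(1,D/n)$. The constant $c$ is universal, and neither linearity nor differentiability is assumed. Both bounds follow from an inequality between topological dimension and local packing numbers in Hilbert space that holds at each single scale.

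## 1. Introduction

Let the observation $X$ have distribution $\mu$ on $\mathbb R^m$, let its state $\theta$ be 0 or 1, and let the data $V_n$ consist of $n$ independent copies $(X_i,\theta_i)$ of $(X,\theta)$. A *decision* is a Borel function $g:\mathbb R^m\to\{0,1\}$. Its probability of error and its resubstitution estimate are

$$L(g)=P\{g(X)\ne\theta\},\qquad \hat L_n(g)=n^{-1}\sum_{i=1}^n I_{\{g(X_i)\ne\theta_i\}}.$$

A *rule* uses $V_n$ to select a decision. We write $L_n$ and $\hat L_n$ for the values of $L$ and $\hat L_n$ at the selected decision.

Devroye and Wagner [1] bounded $|L_n-\hat L_n|$ for linear rules, nearest-neighbor rules with a reduced sample size, and histogram rules. Their arguments allow any method of selection from the class $\mathcal G$ of available decisions, and so control

$$\Delta_n=\sup_{g\in\mathcal G}|L(g)-\hat L_n(g)|.$$

The bounds grow with the number of adjustable weights, prototypes or cells. The modern form is $E\Delta_n\le C\sqrt{V/n}$, where $V$ is the Vapnik–Chervonenkis dimension [2]. These results leave open whether a statistician who faces one particular distribution really pays for each parameter.

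In this paper we obtain lower bounds, with universal constants, for

(i) rules that compare continuously parametrized discriminant functions, under any $\mu$ for which ties have probability zero,

(ii) nearest-neighbor rules with $k\ge8$ freely placed prototypes in dimension $m\ge2$, under any density, and

(iii) arbitrary sequences of rules with noisy states, in terms of the topological dimension of the set of Bayes decisions to be learned.

The classical lower bounds choose an unfavorable $\mu$, usually on a shattered set [3–5]. Bounds for a prescribed $\mu$ are known for special families. They include halfspaces under uniform [6] and log-concave [7] distributions, and thresholds and unions of intervals under densities on the line [8]. For a fixed $\mu$ the general problem is one of packing [9]. Rates of order $1/n$ require many decisions that are separated and yet close together, at a scale dictated by $n$ [10].

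Our main step is to extract such packings from topology alone. The classical inequality between topological and metric dimension [11, Chapter VII] is asymptotic and gives no control at a prescribed scale. Spheres with separated antipodes are a familiar tool in approximation theory [12, 13], and a related notion for spheres of distributions appears in [14]. The closest results we know use random projections [15, 16]. Together with the Borsuk–Ulam theorem they give exponentially many separated points in the whole class. That is enough for the rate $\sqrt{D/n}$, but it does not place the points close together. Theorem 1 does so at every sufficiently small scale and, to our knowledge, is new. Bounding Morse indices to limit the dimension of a space is an idea of Andreotti and Frankel [17].

## 2. Main Results

Throughout, $c$ and $C$ denote positive universal constants, which we have not tried to optimize. We regard decisions as elements of $L^2(\mu)$, so that $\|g-g'\|^2=\mu\{g\ne g'\}$. Let $S^d$ be the unit sphere of $\mathbb R^{d+1}$, where $d\ge1$.

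We say that $\mathcal G$ *carries a $d$-sphere of width $w\in(0,1]$ and defect $\tau$* if there is a continuous map $F:S^d\to L^2(\mu)$ such that, for every $t$,

$$\|F(t)-F(-t)\|^2\ge w,\qquad \inf_{g\in\mathcal G}\|F(t)-g\|^2\le\tau .$$

A continuous one-to-one family of decisions indexed by an open subset of $\mathbb R^D$, $D\ge2$, always carries a $(D-1)$-sphere of defect 0 and some positive width. The translates of an arbitrary bounded set of positive volume form such a family when $X$ has a positive density and $m\ge2$. In the next two examples the width does not depend on $\mu$.

Let $f_u(x)$ be Borel in $x$ and continuous in $u$, where $u$ ranges over an open subset of $\mathbb R^D$ and $D\ge2$. Let $\mathcal G$ consist of the decisions $I_{\{f_u>f_v\}}$. If $\mu\{f_u=f_v\}=0$ whenever $u\ne v$, then $\mathcal G$ carries a sphere with

$$d=D-1,\qquad w=1,\qquad\tau=0. \tag{1}$$

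If instead the tie probabilities are at most $\pi$, where $0<\pi<1/2$, we may take $w=1-2\pi$ and $\tau=2\pi$.

The condition for (1) holds for *every* density whenever the $f_u$ are distinct analytic functions of $x$. After restriction to a small open set of parameters, this covers polynomials, normal mixture densities [18] and tanh networks with one hidden layer [19].

Next, let $\mathcal G$ consist of the nearest-neighbor decisions based on at most $k$ labeled points, placed anywhere in $\mathbb R^m$. If $k\ge8$, $m\ge2$ and $X$ has a density, then $\mathcal G$ carries a sphere with

$$d\ge km/32,\qquad w=1/2,\qquad\tau=0. \tag{2}$$

The Appendix contains the proofs of all theorems and numbered statements.

**Theorem 1.** *Suppose that $\mathcal G$ carries a $d$-sphere of width $w$ and defect $\tau$. For every $\delta$ with $\tau<\delta\le w/144$, there are $g_1,\dots,g_J\in\mathcal G$ such that*

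$$J\ge2^{d/8},\qquad \delta\le\|g_i-g_j\|^2\le128\,\delta\quad(i\ne j).$$

The proof applies unchanged to any subset $\mathcal G$ of a real Hilbert space. Its first consequence is a converse to the inequalities of [1].

**Theorem 2.** *Suppose that $\mathcal G$ carries a $d$-sphere of width $w$ and defect $\tau\le cw$. For every $n$ and every distribution of $(X,\theta)$ with marginal $\mu$,*

$$E\Delta_n\ge c\min\big(w,\sqrt{wd/n}\big).$$

*If $\theta$ is a fair coin independent of $X$, the same lower bound holds for $E(L_n-\hat L_n)$ with any rule that minimizes the resubstitution estimate over $\mathcal G$.*

The bound is proved for a finite subclass, so the measurability of $\Delta_n$ is not an issue. For linear rules with $D$ weights and no ties, it matches the upper bound $C\sqrt{D/n}$ when $n\ge D$.

For the rules in (2), it gives $c\min(1,\sqrt{km/n})$ under every density. Their Vapnik–Chervonenkis dimension is $O(km\log k)$, by Warren's count of sign patterns [20], so this is correct to within a factor of order $\sqrt{\log k}$.

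A positive defect accommodates discrete classes. For a histogram with $k$ equiprobable cells, let $f_u=\sum_{i=0}^b u_ij^i$ on the $j$th cell. Ties then have probability at most $b/k$. Taking $b$ to be a small multiple of $k$ recovers the familiar order $\min(1,\sqrt{k/n})$ for large $k$.

We turn to the probability of error itself. For a decision $g$ and $0<\beta\le1$, let $P_{g,\beta}$ be the distribution under which $X$ has law $\mu$ and $\theta$ is $g(X)$, reversed independently with probability $(1-\beta)/2$. Its Bayes probability of error is $L^*=(1-\beta)/2$. The rules below may depend on $\mu$, $\beta$ and $\mathcal G$, and may select decisions outside $\mathcal G$.

**Theorem 3.** *Suppose that $\mathcal G$ carries a $d$-sphere of width $w$ and defect 0. For every $n$, every rule and every $0<\beta\le1/2$, there is a $g\in\mathcal G$ such that, under $P_{g,\beta}$,*

$$EL_n-L^*\ge c\min\Big(\beta w,\ \frac d{n\beta}\Big).$$

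*For $\beta=1$, there is a $g\in\mathcal G$ such that*

$$EL_n\ge c\min\Big(w,\ \frac d{n\log(e+n/d)}\Big).$$

The choice $\beta=\frac12\min(1,\sqrt{d/(nw)})$ gives an excess error of order $\min(w,\sqrt{wd/n})$. Minimizing any estimate of $L$ produces an excess error of at most twice its largest deviation. Hence no other estimate can improve on the order in Theorem 2 for all distributions with marginal $\mu$.

For $w\le1/2$, the orders in Theorem 2 and in the first part of Theorem 3 are the best possible in terms of $d,w,n,\beta$. Let $X$ be uniform on $[0,1]$ and take $2d$ disjoint intervals of length $w/d$. Let $\mathcal G$ consist of the decisions that equal 1 on an initial piece of each interval and 0 elsewhere. This class carries a $d$-sphere of width $w$ and defect 0, while

$$E\Delta_n\le C\min\big(w,\sqrt{wd/n}\big),\qquad EL_n-L^*\le\min\Big(2\beta w,\ \frac{8d}{n\beta}\Big). \tag{3}$$

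The first inequality holds whenever $\theta=0$ off the intervals. The second holds under each $P_{g,\beta}$ with $g\in\mathcal G$ and $\beta\le1/2$, for a rule that minimizes $\hat L_n$.

The next theorem involves no class of decisions and no parametrization.

**Theorem 4.** *Fix $\mu$, a number $0<\beta\le1/2$, a sequence of rules, an infinite set $\mathcal N$ of sample sizes, and $\alpha>0$. Let $\mathcal S$ be the set of decisions $g$ for which, under $P_{g,\beta}$,*

$$EL_n-L^*\le\frac\alpha{n\beta}\qquad\text{for all sufficiently large }n\in\mathcal N.$$

*Then $\mathcal S$, as a subset of $L^2(\mu)$, has topological (covering) dimension at most $1+C\alpha$.*

Thus a rule can attain the rate $\alpha/(n\beta)$ only on a set of problems with $O(1+\alpha)$ degrees of freedom. When $\mathcal N$ contains all integers, this can also be deduced from the classical inequality between topological and metric dimension. The single-scale argument allows $\mathcal N$ to be arbitrarily sparse.

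One might expect the logarithm in the noiseless part of Theorem 3 to be removable. For general continuous families it is not. Let $d$ be large, $n=(2d)^{8d}$, and $X$ uniform on $[0,1]$. There is a class carrying a $d$-sphere of width $1/4$ and defect 0, and a rule, such that

$$EL_n\le\frac{3\log(2d)+2}{n} \tag{4}$$

under $P_{g,1}$ for every $g$ in the class. This is far below $d/n$, and is within a factor $C(\log\log n)^2$ of the lower bound in Theorem 3. In the example, a single noiseless observation reveals fine information about all the parameters at once.

## 3. Appendix

### Two lemmas

**Lemma 1.** *Let $Y$ be a nonempty finite subset of a Euclidean space, with at most $K$ points in any open ball of radius $2r$. Put $\Omega=\{y:\operatorname{dist}(y,Y)<2r\}$. Let $\Gamma$ be a finite group of isometries that preserves $Y$ and acts freely on $\Omega$. Then there is a compact $\Gamma$-invariant set $U$ with*

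$$\{y:\operatorname{dist}(y,Y)\le r\}\subset U\subset\Omega$$

*such that $U/\Gamma$ has the homotopy type of a CW complex of dimension at most $4\log_2K$.*

*Proof.* If $K=1$, the closed balls of radius $r$ about the points of $Y$ are disjoint and are permuted freely by $\Gamma$. Their union serves as $U$.

Let $K\ge2$, and rescale so that $2r=1$. Put $q=2\log_2K\ge2$ and

$$u_a(y)=(1-|y-a|^2)_+,\qquad Z_s(y)=\sum_{a\in Y}u_a(y)^s,\qquad Z=Z_{q+1}.$$

The function $Z$ is $\Gamma$-invariant and twice continuously differentiable, and $\Omega=\{Z>0\}$. Its Hessian is

$$\nabla^2Z=2(q+1)(Q-Z_qI),\qquad Q=2q\sum_{a\in Y}u_a^{q-1}(y-a)(y-a)^T.$$

The matrix $Q$ is positive semidefinite. Since $|y-a|^2=1-u_a$ whenever $u_a>0$,

$$\operatorname{tr}Q=2q(Z_{q-1}-Z_q).$$

Let $z_0=2^{-(q+1)/2}$, and consider the compact set $\Omega_0=\{Z\ge z_0\}$. There we have $Z_q^{1/q}\ge Z_{q+1}^{1/(q+1)}\ge2^{-1/2}$. At most $K$ of the $u_a$ are nonzero at any point, and $K^{1/q}=\sqrt2$. Hölder's inequality therefore gives

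$$Z_{q-1}\le K^{1/q}Z_q^{1-1/q}\le2Z_q.$$

Hence $\operatorname{tr}Q\le2qZ_q$, and at most $2q$ eigenvalues of $Q$ are as large as $Z_q$. So $\nabla^2Z$ has at most $2q=4\log_2K$ nonnegative eigenvalues at every point of $\Omega_0$. By compactness, this property survives small $C^2$ perturbations of $Z$.

We now use two standard facts.

- Smooth functions with only nondegenerate critical points are dense among the $C^2$ functions on a manifold, in the strong $C^2$ topology [21, Chapters 2 and 6].
- A compact sublevel set of such a function, at a regular value, has the homotopy type of a CW complex with one $\lambda$-cell for each critical point of index $\lambda$ that it contains [22, §3].

Put $z_1=(3/4)^{q+1}>z_0$ and $\eta=(z_1-z_0)/3$. The first fact, applied on $\Omega/\Gamma$, gives a smooth invariant function $\tilde Z$ on $\Omega$ with nondegenerate critical points. We may choose it so that $|\tilde Z-Z|<\eta$ and its Hessian has at most $2q$ nonnegative eigenvalues on $\Omega_0$.

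Take a regular value $z\in(z_0+\eta,z_1-\eta)$ and let $U=\{\tilde Z\ge z\}$. This is a closed subset of $\Omega_0$, hence compact. It contains every point within distance $1/2$ of $Y$, since $Z\ge z_1$ at such points. Every critical point of $-\tilde Z$ in $U/\Gamma$ has index at most $2q$, so the second fact finishes the proof. Q.E.D.

**Lemma 2.** *Let $d\ge1$ and $\delta\le1/144$, and let the decisions $g_1,\dots,g_J$ satisfy the conclusion of Theorem 1. Suppose that either*

*(a) $\beta\le1/2$ and $9000\,n\beta^2\delta\le d$, or*

*(b) $\beta=1$ and $3840\,n\delta\log(1/\delta)\le d$.*

*Then every rule has $EL_n-L^*\ge\beta\delta/20$ under some $P_{g_j,\beta}$.*

*Proof.* Choose $j$ uniformly, draw the data from $P_{g_j,\beta}$, and let $\mathcal I$ be the mutual information between $j$ and $V_n$.

In case (a), the Kullback–Leibler divergence of $P_{g_j,\beta}$ from $P_{g_1,\beta}$ is

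$$\mu\{g_j\ne g_1\}\,\beta\log\frac{1+\beta}{1-\beta}\le300\,\beta^2\delta,$$

so $\mathcal I\le300\,n\beta^2\delta$.

In case (b), put $p=P\{\theta_1\ne g_1(X_1)\}\le128\delta$, and let $h$ be the binary entropy. The observations are independent of $j$, so

$$\mathcal I\le nh(p)\le np\log(e/p)\le128\,n\delta\log(1/\delta).$$

In both cases $\mathcal I\le d/30\le0.4\log J$, and $J\ge2$. By Fano's inequality, the error probability $p_e$ of any estimate of $j$ satisfies $h(p_e)+p_e\log J\ge0.6\log J$. Since $h(0.1)<0.5\log2$, it follows that $p_e\ge0.1$.

Let $\hat g$ be the selected decision, and estimate $j$ by the index of the $g_i$ closest to $\hat g$. When this estimate is wrong, $\mu\{\hat g\ne g_j\}\ge\delta/2$. The lemma follows from $L_n-L^*=\beta\,\mu\{\hat g\ne g_j\}$. Q.E.D.

### Proof of Theorem 1

Put $\epsilon=\sqrt\delta$. Since $\tau<\delta$, the compact set $F(S^d)$ is covered by finitely many open balls of radius $\epsilon$ with centers in $\mathcal G$. Let $A$ be a maximal set of these centers with mutual distances at least $\epsilon$. Each $F(t)$ lies within $2\epsilon$ of some $a(t)\in A$, and

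$$\|a(t)-a(-t)\|\ge\sqrt w-4\epsilon\ge8\epsilon .$$

Let $T$ be the linear span of $A$, and let $\Pi$ be the orthogonal projection onto $T$. Put $r=2\sqrt2\,\epsilon$, and let $J$ be the largest number of points of $A$ in an open ball of $T$ of radius $2r$. Any two points in such a ball have squared distance between $\delta$ and $(4r)^2=128\delta$. It remains to bound $J$ from below.

In $T\times T$, let

$$Y=\{(a,b)\in A\times A:\|a-b\|\ge8\epsilon\},$$

and let $\Gamma$ be the group generated by the exchange of the two factors. Each point of $Y$ is at distance at least $8\epsilon/\sqrt2=2r$ from the diagonal, so $\Gamma$ acts freely on $\Omega$. An open ball of radius $2r$ contains at most $J^2$ points of $Y$. Lemma 1 therefore gives a set $U$ such that $U/\Gamma$ has the homotopy type of a complex of dimension at most $8\log_2J$.

The point $(\Pi F(t),\Pi F(-t))$ lies within $r$ of $(a(t),a(-t))\in Y$, and so belongs to $U$. This defines a continuous map $S^d\to U$ under which $t\mapsto-t$ corresponds to the exchange of factors.

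The induced map $\mathbb RP^d\to U/\Gamma$ pulls the double cover $U\to U/\Gamma$ back to $S^d\to\mathbb RP^d$. Hence the class of that cover in $H^1(U/\Gamma;\mathbb Z_2)$ pulls back to the generator of $H^1(\mathbb RP^d;\mathbb Z_2)$, whose $d$th power is nonzero. Thus $H^d(U/\Gamma;\mathbb Z_2)\ne0$, and $d\le8\log_2J$. Q.E.D.

### Proof of Theorem 2

Put $\delta=10^{-12}w$, and assume $c<10^{-12}$. Take $g_1,\dots,g_J$ from Theorem 1. With independent random signs $\sigma_i$, define

$$R=E\max_j n^{-1}\sum_i\sigma_ig_j(X_i).$$

The loss of $g_j$ on the $i$th pair is $\ell_{ij}=\theta_i+(1-2\theta_i)g_j(X_i)$. Given the data, the variables $\sigma_i(1-2\theta_i)$ are again independent random signs. Hence

$$E\max_jn^{-1}\sum_i\sigma_i\ell_{ij}=R$$

for every distribution with marginal $\mu$.

Let $\beta=\min\big(1/2,\sqrt{d/(9000n\delta)}\big)$. Under each $P_{g_j,\beta}$, symmetrization shows that the rule minimizing $\hat L_n$ over $g_1,\dots,g_J$ satisfies

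$$EL_n-L^*\le E\max_l\big(L(g_l)-\hat L_n(g_l)\big)\le2R.$$

By Lemma 2, $R\ge\beta\delta/40$. The product $\beta\delta$ is at least a universal multiple of $\min(w,\sqrt{wd/n})$.

If $\theta$ is an independent fair coin, then $L(g)=1/2$ for all $g$, and $E\min_j\hat L_n(g_j)=1/2-R$. This proves the second assertion.

Now take any distribution with marginal $\mu$. Write $\xi_{ij}=\ell_{ij}-\ell_{i1}$ and $\Delta_n'=\max_j|L(g_j)-\hat L_n(g_j)|$. Since $|E\xi_{ij}|\le128\delta$, the reverse symmetrization inequality [23, Lemma 6.3] gives

$$R\le E\max_j\Big|n^{-1}\sum_i\sigma_i(\xi_{ij}-E\xi_{ij})\Big|+\frac{128\delta}{\sqrt n}\le4E\Delta_n'+\frac{128\delta}{\sqrt n}.$$

For $n\ge10^9$ we have $\beta\sqrt n\ge10240$, and therefore $E\Delta_n'\ge\beta\delta/320$.

Finally, $E\Delta_n'$ is nonincreasing in $n$, because an average of $n+1$ terms is the mean of its leave-one-out averages. The bound at $n=10^9$ is at least a universal multiple of $w$, so it covers all smaller $n$. Q.E.D.

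### Proof of Theorem 3

For $\beta\le1/2$, apply Theorem 1 and Lemma 2(a) with

$$\delta=\min\Big(\frac w{144},\ \frac d{9000\,n\beta^2}\Big).$$

For $\beta=1$, put $x=d/n$, $\Lambda=\log(e+1/x)$ and $\delta=10^{-5}\min(w,x/\Lambda)$. With $y=\min(1,x/\Lambda)$ we have $\delta\le10^{-5}y$ and $\log(1/y)\le2\Lambda$. Since $s\log(1/s)$ increases on $(0,1/e)$,

$$\delta\log(1/\delta)\le10^{-5}(\log10^5+2)\,x\le x/3840.$$

Theorem 1 and Lemma 2(b) now apply. Q.E.D.

### Proof of Theorem 4

Let $e_n(g)$ be the value of $EL_n-L^*$ under $P_{g,\beta}$. Coupling the two samples shows that $|e_n(g)-e_n(g')|\le(n+1)\mu\{g\ne g'\}$. Thus $\mathcal S$ is the union of the closed sets

$$\mathcal S_N=\{g:\ e_n(g)\le\alpha/(n\beta)\text{ for all }n\in\mathcal N,\ n\ge N\}.$$

By the countable sum theorem for closed sets [11, Chapter III], it suffices to bound the dimension of each $\mathcal S_N$.

The set $\mathcal S_N$ is compact. Otherwise, for some $\delta>0$, it would contain arbitrarily many decisions at mutual squared distances at least $\delta$. Since $\mathcal I\le n\log2$ always holds, the argument of Lemma 2 would give $\sup_{\mathcal S_N}e_n\ge\beta\delta/20$ for every $n$. This contradicts the definition of $\mathcal S_N$.

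Suppose that $\dim\mathcal S_N\ge d+1$, where $d\ge1$. Then there are a closed set $B\subset\mathcal S_N$ and a continuous map $\varphi:B\to S^d$ that does not extend to $\mathcal S_N$. By Borsuk's homotopy extension theorem, $\varphi$ is not homotopic to a constant. Both facts are in [11, Chapter VI]. By Tietze's theorem and compactness, $\varphi$ extends to a map into $S^d$ defined on the open $\epsilon_0$-neighborhood of $B$ in $L^2(\mu)$, for some $\epsilon_0>0$.

Let $2\epsilon\le\epsilon_0$. Let $A$ be a maximal subset of $B$ with mutual distances at least $\epsilon$, and let $\Pi$ be the orthogonal projection onto its span $T$. Let $J$ be the largest number of points of $A$ in an open ball of $T$ of radius $2\epsilon$. Apply Lemma 1 with $Y=A$, $r=\epsilon$ and the trivial group.

The resulting set $U$ contains $\Pi B$ and lies in the domain of $\varphi$. For $g\in B$, the segment from $g$ to $\Pi g$ stays within $\epsilon$ of a point of $A$. So $\varphi|_B$ is homotopic to a map that factors through $U$. Every map into $S^d$ from a complex of dimension less than $d$ is homotopic to a constant. Hence $d\le4\log_2J$.

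We have found at least $2^{d/4}$ members of $\mathcal S_N$ with mutual squared distances between $\epsilon^2$ and $16\epsilon^2$. For a sufficiently large $n\in\mathcal N$ we may take $\epsilon^2=d/(9000n\beta^2)$. Lemma 2 then gives $d\le180000\,\alpha$. Q.E.D.

### Proof of (1)

Take a closed ball of parameters with center $u_0$ and radius $\eta$. For $t\in S^{D-1}$ put $\psi_t=f_{u_0+\eta t}-f_{u_0-\eta t}$, so that $\psi_{-t}=-\psi_t$. If ties have probability zero, then $F(t)=I_{\{\psi_t>0\}}$ is continuous by dominated convergence, and $F(-t)=1-F(t)$ almost everywhere.

If ties have probability at most $\pi$, there is a $\gamma>0$ such that $\mu\{|\psi_t|\le\gamma\}\le2\pi$ for all $t$. Otherwise compactness and Fatou's lemma would give a $t$ with $\mu\{\psi_t=0\}\ge2\pi$. Put

$$\chi(s)=\min\{1,\max\{0,(1+s)/2\}\},\qquad F(t)=\chi(\psi_t/\gamma).$$

This map is continuous. Off a set of probability at most $2\pi$, we have $F(t)=I_{\{\psi_t>0\}}=1-F(-t)$. Q.E.D.

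### Proof of (2)

Let $b=\lfloor k/8\rfloor$. Divide $\mathbb R^m$ into $2b+1$ equiprobable slabs by $2b$ cuts perpendicular to the first axis. On that axis, place two points symmetrically about each cut and close to it. This gives points $y_1,\dots,y_{4b}$ whose Voronoi cells $A_j$ each lie in one slab, so $\mu(A_j)\le1/(2b+1)$.

For a unit vector $t=(t_0,\dots,t_b)\in(\mathbb R^{m-1})^{b+1}$, put $p_j(t)=\sum_{i=0}^b j^it_i$ for $1\le j\le4b$. At most $b$ of these vectors vanish. By compactness there is a $\rho>0$ such that, for every $t$, at most $b$ of them have norm less than $\rho$. Define

$$v_j(t)=\big(p_j(t),\ (\rho-|p_j(t)|)_+\big)\in\mathbb R^m.$$

These vectors are continuous in $t$, bounded and nonzero. Moreover $v_j(-t)=-v_j(t)$ whenever $|p_j(t)|\ge\rho$.

Let $F(t)$ be the nearest-neighbor decision with state 1 at the points $y_j+\eta v_j(t)$ and state 0 at the points $y_j-\eta v_j(t)$. For small $\eta$ these $8b\le k$ points are distinct for every $t$. Their bisectors have probability zero, so $F$ is continuous.

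Outside a set that does not depend on $t$, and whose probability tends to 0 with $\eta$, each $x\in A_j$ is classified by the sign of $(x-y_j)\cdot v_j(t)$. Hence, uniformly in $t$ as $\eta\to0$,

$$\mu\{F(t)\ne F(-t)\}\ge1-\frac b{2b+1}-o(1),$$

and the right side exceeds $1/2$ for small $\eta$. The sphere has dimension $(b+1)(m-1)-1\ge b(m-1)\ge km/32$. Q.E.D.

### Proof of (3)

Describe a decision by the fractions $z_1,\dots,z_{2d}$ of the intervals on which it equals 1. For $t\in S^d$ let $p_j(t)=\sum_{i=0}^dj^it_i$. Choose $\rho>0$ so that at most $d$ of the $2d$ numbers $|p_j(t)|$ are below $\rho$, for every $t$. Set $z_j(t)=\chi(p_j(t)/\rho)$. The decisions at $t$ and $-t$ differ on at least $d$ whole intervals, so the width is $w$.

An interval of length $p=w/d$ contributes at most $C\min(p,\sqrt{p/n})$ to $E\Delta_n$. This follows by conditioning on the number of observations in it and applying the Vapnik–Chervonenkis bound for thresholds. Summing over the intervals gives the first inequality.

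For the second, move one threshold away from its true position. The decrease $W_i$ in the error count after passing $i$ observations is a $\pm1$ random walk with drift $-\beta$. The process $((1+\beta)/(1-\beta))^{W_i/2}$ is a supermartingale with mean $(1-\beta^2)^{i/2}$. The number of observations within distance $x$ on that side is binomial and independent of the steps.

By the maximal inequality, a minimizing threshold is wrong by more than $x$ with probability at most $2e^{-n\beta^2x/2}$. Each interval therefore contributes at most $\min(\beta w/d,\ 4/(n\beta))$ to the expected excess error. Q.E.D.

### Proof of (4)

Put $N=2d$, $\kappa=N^3$ and $s=\log\kappa$, so that $n=N^{4N}$. Divide $[0,1/2]$ into $N$ equal intervals $A_i$. Divide $(1/2,1]$ into $\kappa^N$ equal intervals $B_a$, indexed by $a\in(\mathbb Z/\kappa\mathbb Z)^N$.

For $z\in[0,1]^N$, let $p_z(a)$ be the probability that $\lfloor nz_i+U_i\rfloor\equiv a_i\pmod\kappa$ for all $i$, where the $U_i$ are independent and uniform on $[0,1)$. Let $g_z$ equal 1 on the initial fraction $z_i$ of each $A_i$ and on the initial segment of length $sp_z(a)/n$ of each $B_a$, and 0 elsewhere. The segments fit when $N$ is large, and their total length is $s/n$.

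The map $z\mapsto g_z$ is continuous. Composing it with the map $z(t)$ from the preceding proof gives a $d$-sphere of width $1/4$.

The rule assigns state 0 on $(1/2,1]$, which costs $s/n$. It first estimates $z_i$ by the relative position $\hat z_i$ of the rightmost observation of state 1 in $A_i$, with $\hat z_i=0$ if there is none. For large $N$, except on an event of probability at most $Ne^{-\kappa/(4N)}\le1/n$,

$$n\hat z_i\le nz_i\le n\hat z_i+\kappa/2\qquad\text{for all }i.$$

Suppose that these inequalities hold and that some $B_a$ contains an observation of state 1. Then $p_z(a)>0$, so each $nz_i$ is within 1 of an integer congruent to $a_i$. That integer is the only one in its residue class lying in $[n\hat z_i-1,\ n\hat z_i-1+\kappa)$. The rule replaces $n\hat z_i$ by this integer, and its error on $[0,1/2]$ is then at most $1/(2n)$.

With probability at most $e^{-s}=1/\kappa$, no $B_a$ contains such an observation. The rule then keeps the $\hat z_i$, and under the displayed inequalities its error on $[0,1/2]$ is at most $\kappa/(4n)$. Altogether,

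$$EL_n\le\frac sn+\frac1n+\frac1{2n}+\frac1{4n}\le\frac{s+2}n .$$

Q.E.D.
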